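\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{Two Camps on One Line: When Patient, Competing Elites Polarize Mass Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elites who need a majority to govern, and who can pay to change opinions, have a reason to keep society divided. We ask whether competition removes this incentive and what form the division takes. Our results cover every subgame perfect equilibrium of every finite horizon, with bounds independent of the horizon. In the binary game of \citet{K25}, two opposed elites alternate in power and share a convex persuasion cost. We find a closed-form threshold for the cost of dividing a unanimous society. Below it, society reaches a permanent even split from every initial condition. Above it, unanimity is permanent. We then let citizens have Euclidean preferences over many issues, require enacted policies to be Condorcet winners, and charge a transport cost for persuasion. Suppose that the elites' ideal policies lie on a line and that the compact opinion space contains its projection onto that line. Suppose also that the elites are sufficiently patient, and that either persuasion is cheap or two opposed elites with different average leanings alternate in power. Then any electorate converges exponentially fast, in expectation, to the set of societies with two equal camps on that line and nobody between them. The rate does not depend on the number of issues.
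\end{abstract}

\section{Introduction}

A majority requirement constrains a government only as far as the government must take opinion as given. If AI makes persuasion inexpensive, the distribution of opinion becomes something that rulers choose. The usual democratic safeguard is competition, since what one elite does to the electorate its successor can contest. It therefore matters what kind of society competing persuaders produce.

\citet{K25} posed this problem. He showed that a single elite facing one binary issue only ever moves opinion toward an even split, where either policy can be enacted. For two opposed elites he solved a two-period game and computed long-horizon examples. These reveal a second force: a ruler may prefer a majority too large for its successor to overturn. Two questions remained. Which force prevails in the long run? And is the outcome polarization in more than name? On a binary issue, a close vote cannot be distinguished from a divided society. Polarization ordinarily also means that moderates disappear and that all issues line up along one axis.

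We begin with the binary game. Let $H$ be the value of a policy victory, $\beta$ the discount factor, and $\bar\pi$ the probability of the more likely state. The long run is decided by comparing the cost of splitting a unanimous society with
\[
H^*=H\cdot\max\Big\{1,\ \frac{1}{1-\beta^2}-\frac{\beta(1-\bar\pi)}{1-\beta}\Big\}.
\]
If the cost is lower, then in every finite-horizon equilibrium the probability that society is not yet evenly split falls exponentially. If the cost is higher, a large enough consensus is never disturbed (Theorem~\ref{th:binary}). The mechanism is that the elites share a technology, so one can undo the other's move at the price the other paid.

Our main result concerns citizens with Euclidean preferences on $\mathbb R^d$. The ruler pays to move their ideal points and can enact a policy only if no alternative defeats it in a majority vote. We assume that the elites' ideal policies are collinear, which is automatic when there are two, and that the compact opinion space contains its projection onto their line. We consider two environments. In the first, persuasion is cheap, and any number of elites take turns according to a finite irreducible Markov chain. In the second, the cost level is arbitrary, and two opposed elites with different average leanings alternate. In both, sufficiently patient elites drive any electorate exponentially fast toward societies with three features (Theorem~\ref{th:main}). Opinion is one-dimensional, nobody stands between the elites' extreme policies, and the two camps are of equal size. No elite values any of these features for its own sake.

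The main obstacle is that rulers might get by indefinitely by moving a small group of swing voters, leaving everyone else dispersed. Proposition~\ref{pr:geo} limits what this can save. Any move from an electorate that supports one extreme policy to an electorate that supports the other costs at least a fixed fraction of the price of building the two camps outright. The fraction does not depend on the dimension, and we determine its order as a function of the size of the opinion space.

Three lines of earlier work are close to ours. The first concerns the supply of polarization. In a static probabilistic-voting model, \citet{B26} shows that rival parties both gain when voters move apart and when their views become correlated across issues. \citet{CC22} obtain a vanishing center when voters drift toward the party they supported. \citet{GJMT23} study alternating parties who pay to change policy. Here the distribution of ideal points is itself chosen, at a cost, in a dynamic game. The second line derives issue alignment from rules for updating opinions \citep{DVZ03,HJMR24}. We derive it from majority rule. The third is the geometry of voting. Condorcet winners in several dimensions require strong symmetry \citep{P67,DDH72}, and a distribution can have two of them only if it lies on a line \citep{ZS00}. Proposition~\ref{pr:geo} is a quantitative form of that known fact. It is an instance of what \citet{BB96} call linear regularity. The final step from such a bound to convergence adapts a standard turnpike argument for discounted control \citep[e.g.,][]{PBND17}.

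Section~\ref{s:model} sets up the game. Section~\ref{s:binary} treats one binary issue, Section~\ref{s:many} treats many issues, and Section~\ref{s:end} discusses the implications. Proofs are collected in the appendix.

\section{The Persuasion Game}\label{s:model}

There are finitely many periods $t=1,\dots,T$ and finitely many elites. Public opinion is a point $\mu$ of a compact metric space $P$, starting from $\mu_0$. Each policy $\theta$ in a finite set $\Theta$ can be enacted on a closed set $M_\theta\subseteq P$. On a closed, possibly empty, set $M_\varnothing$ the ruler may enact nothing. Together these sets cover $P$. A \emph{tie} is a point of
\[
S=\bigcap_{\theta\in\Theta}M_\theta ,
\]
which we assume is nonempty.

An exogenous irreducible Markov chain $z_t$ on a finite set determines who rules and what each elite's ideal policy in $\Theta$ is. Every elite rules in some state. Having seen the history and $z_t$, the ruler chooses an outcome $y_t\in\Theta\cup\{\varnothing\}$ and an opinion $\mu_t\in M_{y_t}$. It pays $\kappa_t=c(\mu_{t-1},\mu_t)$, where $c\ge0$ is continuous, symmetric, and zero exactly when $\mu_t=\mu_{t-1}$. Each elite receives $H>0$ if $y_t$ is its ideal policy and zero otherwise. All elites discount at $\beta\in(0,1)$. An \emph{equilibrium} is a subgame perfect equilibrium, possibly mixed or history dependent. Markov perfect equilibria are a special case.

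Write $\Phi(\mu)=\min_{\nu\in S}c(\mu,\nu)$ for the cost of creating a tie.

\begin{definition}
Persuasion is \emph{cheap} if $\max_\mu\Phi(\mu)<H$. The elites are \emph{rivals} if $\Theta=\{\theta_0,\theta_1\}$, two elites $A$ and $B$ rule in alternate periods, and their ideal policies are $\theta_{s_t}$ and $\theta_{1-s_t}$. Here the $s_t\in\{0,1\}$ are independent with $\Pr(s_t=1)=\pi\in[0,1]$. We put $\bar\pi=\max\{\pi,1-\pi\}$.
\end{definition}

A \emph{node} at $t$ is a history ending with the draw of $z_t$. We measure payoffs against a benchmark in which every ruler enacts its ideal policy for free. An elite's \emph{loss} at a node is its expected continuation payoff in the benchmark minus its expected continuation payoff in equilibrium. Losses can be negative.

\begin{claim}[Ties are permanent]\label{cl:tie}
A pure equilibrium exists. If the elites are rivals or persuasion is cheap, then in every equilibrium and at every node:
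\begin{enumerate}
\item[(i)] a ruler who inherits a tie keeps it and enacts its ideal policy;
\item[(ii)] a ruler who inherits $\mu$ has loss at most $\Phi(\mu)$;
\item[(iii)] if persuasion is cheap, the ruler enacts its ideal policy.
\end{enumerate}
\end{claim}

Appendix~\ref{a:tie} contains the proof. Between rivals, a ruler who breaks a tie gains at most what its opponent loses. The opponent loses at most the cost of restoring the tie, which is the amount the ruler has just paid. Since the gain comes one period after the payment, breaking the tie is unprofitable.

\begin{remark}
The horizon is arbitrary but finite, as in the computations of \citet{K25}, which use $T=600$. None of our constants depends on $T$. For $T=\infty$ the induction behind Claim~\ref{cl:tie} is unavailable, and threats may sustain other behavior. We make no claim about such equilibria.
\end{remark}

\section{Two Competing Elites and One Issue}\label{s:binary}

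Opinion is now the share $p\in[0,1]$ that supports $\theta_1$. Thus $M_{\theta_1}=[\frac12,1]$, $M_{\theta_0}=[0,\frac12]$, and $M_\varnothing$ is empty. The only tie is $p=\frac12$.

\begin{assumption}\label{as:binary}
The elites are rivals. Moving from $p$ to $p'$ costs $c(p'-p)$, where $c:\mathbb R\to\mathbb R$ is even, convex, zero at zero, and positive elsewhere.
\end{assumption}

This is the two-elite game of \citet{K25}, with strict convexity relaxed. When $p_0\ne\frac12$, call the \emph{outsider} the elite that disagrees with the initial majority with probability $\bar\pi$ (either elite, if $\pi=\frac12$). Define
\begin{equation}\label{eq:L}
L=\frac{H}{1-\beta^2}-\frac{\beta(1-\bar\pi)H}{1-\beta}
 =H+H\,\frac{\beta(\beta\bar\pi-1+\bar\pi)}{1-\beta^2},
\qquad H^*=\max\{H,L\}.
\end{equation}
Over a long horizon, $L$ is what a permanent tie is worth to an outsider who rules today and disagrees with the majority. It would win in all of its own periods, and it would give up the victories that the majority hands it by chance.

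\begin{theorem}[The polarization threshold]\label{th:binary}
Under Assumption~\ref{as:binary}, the following hold for every $T$, every $p_0$ and every equilibrium.
\begin{enumerate}
\item \textbf{No reversal.} Opinion never passes from one side of $\frac12$ to the other, and $\frac12$ is absorbing.
\item \textbf{Lock-in.} If a ruler inherits $p$ with $c(p-\frac12)>H^*$, opinion never moves again.
\item \textbf{No lock-in below $L$.} For $\varepsilon>0$, let $n_\varepsilon$ count the periods in which the outsider inherits some $p$ with $0<c(p-\frac12)\le L-\varepsilon$. Then $\Pr(n_\varepsilon\ge j)\le C\lambda^j$ for all $j\ge0$.
\item \textbf{Polarization.} If $c(\frac12)<H^*$, then $\Pr(p_t\neq\frac12)\le C\lambda^t$ for all $t\le T$.
\end{enumerate}
The constants $C<\infty$ and $\lambda<1$ do not depend on $T$, $p_0$ or the equilibrium.
\end{theorem}

Appendix~\ref{a:binary} contains the proof. Parts 2 and 4 show that the threshold is exact. With the quadratic cost $k(p'-p)^2$, every society polarizes when $k<4H^*$, and a unanimous society stays unanimous when $k>4H^*$. When $\beta\bar\pi\ge1-\bar\pi$ we have $H^*=L$, so parts 2 and 3 also locate the edge of the lock-in region.

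In the two-period game, a majority is safe once overturning it costs more than $H$. With a long horizon it must also be safe against an outsider who counts all its future terms in office. The threshold therefore rises weakly with patience and with the predictability of the state. If $\pi\ne\frac12$, then $H^*\to\infty$ as $\beta\to1$, so no fixed persuasion cost protects consensus against sufficiently patient rivals.

\section{Competing Elites and Many Issues}\label{s:many}

Citizens now have ideal points in a compact set $X\subset\mathbb R^d$ and prefer policies that are closer in Euclidean distance. Opinion is a probability distribution $\mu$ on $X$. Fix $r\ge1$ and $k>0$. Moving citizens from $x$ to $x'$ costs $k|x-x'|^r$ per unit of mass. The least cost of changing $\mu$ into $\mu'$ is then
\[
c(\mu,\mu')=k\,W_r(\mu,\mu')^r,
\]
where $W_r$ is the Wasserstein distance. A policy can be enacted when it is a weak Condorcet winner:
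\[
M_\theta=\Big\{\mu:\ \mu\{x:|x-y|<|x-\theta|\}\le\tfrac12\ \text{ for all }y\in\mathbb R^d\Big\}.
\]
Letting $y$ approach $\theta$ from each direction shows that $\mu\in M_\theta$ exactly when
\begin{equation}\label{eq:half}
\mu\{x:\langle x-\theta,\xi\rangle>0\}\le\tfrac12\qquad\text{for all }\xi\in\mathbb R^d .
\end{equation}
These halfspaces are open, so $M_\theta$ is closed. The set $M_\varnothing$ may be any closed set that completes the cover, for instance all of $P$.

\begin{assumption}\label{as:line}
The set $\Theta\subseteq X$ lies on a segment whose endpoints $\theta_0\ne\theta_1$ belong to $\Theta$. Each endpoint is the ruler's ideal policy in some state. The set $X$ contains its orthogonal projection onto the line through $\theta_0$ and $\theta_1$.
\end{assumption}

Choose units and origin so that $\theta_0=0$ and $\theta_1=e$ is a unit vector. Let $\Lambda\ge1$ be the diameter of $X$ in these units.

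\begin{definition}
A \emph{two-camp society} is a distribution on $X$ that puts mass $\frac12$ on the ray $\{ae:a\le0\}$ and mass $\frac12$ on the ray $\{ae:a\ge1\}$.
\end{definition}

\subsection{The Cost of Changing the Winner}

\begin{prop}[Switching versus dividing]\label{pr:geo}
Under Assumption~\ref{as:line}, the ties are exactly the two-camp societies. For all $\mu\in M_{\theta_0}$ and $\nu\in M_{\theta_1}$,
\[
W_r(\mu,S)\le\Gamma\,W_r(\mu,\nu),\qquad
\Gamma=1+2(17m_r)^{1/r}\Lambda^{1+1/r},
\]
where $m_r=\E(1+g^2)^{r/2}$ for a standard normal $g$. The exponent $1+1/r$ cannot be lowered, even for $d=2$.
\end{prop}

Appendix~\ref{a:geo} contains the proof. For quadratic costs, $\Gamma\le13\Lambda^{3/2}$. The idea is that any two parallel hyperplanes through $\theta_0$ and $\theta_1$ enclose a group of moderates. To change the winner, a ruler must move at least as many people as there are in the nearer half of that slab. A citizen who is off the axis is a moderate for some tilt of the hyperplanes. Averaging over random tilts converts distance from the axis into a lower bound on the cost of each switch.

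\subsection{The Long Horizon}

\begin{theorem}[Two camps on one line]\label{th:main}
Let Assumption~\ref{as:line} hold, and suppose that either
\begin{enumerate}
\item[(a)] persuasion is cheap (for which $k\Lambda^r<H$ suffices), or
\item[(b)] the elites are rivals and $\pi\ne\frac12$, with $k$ arbitrary.
\end{enumerate}
There are $\beta^*<1$, $C<\infty$ and $\lambda<1$ such that for every $\beta\in[\beta^*,1)$, every $T$, every $\mu_0$ and every equilibrium,
\[
\E\big[W_r(\mu_t,S)^r\big]\le C\lambda^t\qquad\text{for all }t\le T,
\]
where $S$ is the set of two-camp societies. The constants depend on $X$ and $d$ only through $\Lambda$. In case (a) they do not depend on $k$ or $H$.
\end{theorem}

Appendix~\ref{a:main} contains the proof. Each ruler can end all persuasion by building a tie, so the elites' total future waste is at most a multiple of the price of a tie and of current waste. Away from a tie, every few periods waste a fixed fraction of that price. For patient elites, these two facts are compatible only if the price falls geometrically. In case (b) we must also exclude a long, inexpensive rule by one policy. The elite that usually dislikes that policy would lose more from it than a tie costs.

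For an example, let $X$ be a cube of $d$ issues, with $\theta_0$ and $\theta_1$ at opposite corners. Then $\Lambda=1$, and the only two-camp society puts half of the citizens at each of those corners. Under the conditions of the theorem, an electorate that starts in full agreement, or with independent views on all issues, approaches two equal blocs that disagree maximally on every issue. Case (a) includes a single elite, so monopoly and competition have the same destination.

\begin{remark}
Neither patience nor the condition $\pi\ne\frac12$ can be removed. For every $\beta<1$, Appendix~\ref{a:main} gives an instance of case (a) in which half of society never approaches the axis. Next, take $X=\{\theta_0,\theta_1\}$ with $M_\varnothing$ empty. This is the binary game with $c(x)=k|x|$. If $\pi=\frac12$ and $k>2H$, Theorem~\ref{th:binary} shows that unanimity persists for every $\beta$.
\end{remark}

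\section{Conclusions}\label{s:end}

In the binary game, competition preserves consensus only while persuasion is expensive relative to an explicit threshold. With many issues, and under the conditions of Theorem~\ref{th:main}, the incentive that produces close votes also removes the center and reduces opinion to one dimension. Two equal camps on one line are the only electorates that every ruler can govern without further persuasion.

The assumptions indicate where safeguards might be found. Our elites share a technology, gain nothing from compromise policies, and have collinear ideal points. Their proposals must also withstand amendments in every direction. If elites value compromise, the comparison behind Claim~\ref{cl:tie} can fail. If their ideal policies are not collinear, or if enacting either policy requires a supermajority, no tie exists. The long-run distribution of opinion in those cases remains open.

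\appendix
\section{Proofs}

Throughout, $\E_t$ and $\Pr_t$ condition on a node at $t$, and $\Phi_t=\Phi(\mu_{t-1})$. Define current \emph{waste} and expected future waste by
\[
w_t=\kappa_t+H\,\mathbf 1\{y_t=\varnothing\},\qquad D_t=\E_t\sum_{u=t}^T\beta^{u-t}w_u .
\]
Between rivals, let $R_t$ and $N_t$ be the losses of the ruler and the non-ruler. Losses and $D_t$ are zero at $T+1$. Each policy pays $H$ to exactly one rival, so
\begin{equation}\label{eq:sum}
R_t+N_t=D_t\ge0 .
\end{equation}

\subsection{Proof of Claim \ref{cl:tie}}\label{a:tie}

\paragraph{Step 1: Existence.}
We use the standard recursion \citep[cf.][]{H85}. The set of actions $a=(\mu',y)$ with $\mu'\in M_y$ is compact and independent of the history. The vector $f(\mu,z,a)$ of stage payoffs is continuous. Let $\mathcal E_t(\mu,z)$ be the set of pure equilibrium payoff vectors from $t$ on, with $\mathcal E_{T+1}=\{0\}$.

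Suppose that $\mathcal E_{t+1}$ has nonempty values and compact graph. Then so does $F(a,z)=\sum_{z'}\Pr(z'\mid z)\,\mathcal E_{t+1}(\mu',z')$. If $i$ rules at $z$, then $\mathcal E_t(\mu,z)$ consists of the vectors $f(\mu,z,a)+\beta v$, with $v\in F(a,z)$, whose $i$th coordinate is at least
\[
\sup_{a'}\Big[f_i(\mu,z,a')+\beta\min_{v'\in F(a',z)}v_i'\Big].
\]
This supremum is continuous in $\mu$ because $f$ is uniformly continuous. Hence $\mathcal E_t$ has compact graph. A pair $(a,v)$ that maximizes $i$'s payoff satisfies the inequality, so the values are nonempty.

\paragraph{Step 2: The ruler's guarantee.}
Fix an equilibrium and suppose that (i)--(iii) hold after period $t$. The ruler at $t$ can move to a cheapest tie and enact its ideal policy. Play then follows the benchmark, so its loss would be $\Phi(\mu)$. This proves (ii) at $t$.

\paragraph{Step 3: Rivals.}
By \eqref{eq:sum} and (ii), $N_{t+1}\ge-R_{t+1}\ge-\Phi(\mu_t)$. Today's ruler is tomorrow's non-ruler. Hence, whatever outcome it chooses,
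\begin{equation}\label{eq:undo}
\text{its loss from moving $\mu$ to $\mu'$ is at least }c(\mu,\mu')-\beta\Phi(\mu').
\end{equation}
If $\mu\in S$, then $\Phi(\mu')\le c(\mu,\mu')$, so this bound is positive for every $\mu'\ne\mu$. Staying gives loss zero with the ideal policy and loss $H$ otherwise. This proves (i).

\paragraph{Step 4: Cheap persuasion.}
All later rulers enact their ideal policies, so every elite's loss from $t+1$ on is nonnegative. Failing to enact the ideal policy at $t$ therefore gives loss at least $H>\Phi(\mu)$. This proves (iii). At a tie, any move gives a positive loss, which proves (i). \qed

\subsection{Proof of Theorem \ref{th:binary}}\label{a:binary}

Write $x=p-\frac12$, so that $\Phi=c(x)$. By symmetry we consider $x>0$.

\paragraph{Step 1: No reversal.}
Convexity and $c(0)=0$ give $c(a+b)\ge c(a)+c(b)$ for $a,b\ge0$. By \eqref{eq:undo}, the loss from moving to $x'\le0$ is at least
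\begin{equation}\label{eq:cross}
c(x+|x'|)-\beta c(x')\ge c(x)+(1-\beta)c(x').
\end{equation}
For $x'<0$ this exceeds the bound in Claim~\ref{cl:tie}(ii). Together with Claim~\ref{cl:tie}(i), this proves part 1.

\paragraph{Step 2: Losses when opinion is frozen.}
Suppose that opinion stays at $x$. Let $q\in\{\pi,1-\pi\}$ be the probability that the current ruler disagrees with the majority in a given period. Its expected loss is $qH$ in each of its own future periods and $-(1-q)H$ in each of its opponent's. Its loss over $n$ periods, starting with the current one, is thus at most
\[
\ell_n=H\big[1-\beta(1-\bar\pi)+\beta^2\bar\pi-\beta^3(1-\bar\pi)+\cdots\big]\qquad(n\text{ terms}).
\]
Equality holds if $q=\bar\pi$ and the ruler disagrees today. We have $\ell_{2j}\le\ell_{2j-1}$ and, by \eqref{eq:L}, $\ell_{2j+1}=H+(1-\beta^{2j})(L-H)$. Hence $\ell_n\le H^*$ for all $n$, and $\ell_n\to L$.

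\paragraph{Step 3: Lock-in.}
Let $c(x)>H^*$, and suppose inductively that every ruler after $t$ who inherits $x$ keeps it. By Step 2, staying at $x$ in period $t$ gives a loss $\ell\le H^*$. By \eqref{eq:cross}, every $x'\le0$ is strictly worse.

A move to $x'>0$ with $x'\ne x$ leaves today's policy unchanged. If $t=T$, it only adds a cost. If $t<T$, the next ruler can return to $x$, after which opinion is frozen. Let $R^0_{t+1}$ and $N^0_{t+1}=-R^0_{t+1}$ be the losses under frozen opinion, given $s_{t+1}$. Then $R_{t+1}\le R^0_{t+1}+c(x'-x)$, and \eqref{eq:sum} gives $N_{t+1}\ge N^0_{t+1}-c(x'-x)$. The move therefore gives a loss of at least $\ell+(1-\beta)c(x'-x)>\ell$. This proves part 2.

\paragraph{Step 4: No lock-in below $L$.}
Choose $n$ with $\ell_n-\beta^nH/(1-\beta)\ge L-\varepsilon/2$. Consider a node at $t\le T-n+1$ where the outsider rules, disagrees with the majority, and inherits $0<c(x)\le L-\varepsilon$. Let $\eta=\Pr_t(p_{t+n-1}=\frac12)$. Unless the tie is reached, Step 1 implies that the policies in periods $t,\dots,t+n-1$ are those of frozen opinion. Each period's policy payoff lies in $[0,H]$, and costs only increase losses. Therefore
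\[
L-\varepsilon\ge R_t\ge\ell_n-nH\eta-\frac{\beta^nH}{1-\beta},
\]
so $\eta\ge\varepsilon/(2nH)$. The outsider disagrees with probability at least $\frac12$. Thus, from any period $t\le T-n+1$ counted by $n_\varepsilon$, the tie is reached within $n$ periods with probability at least $\delta=\varepsilon/(4nH)$, conditional on the history before $s_t$ is drawn.

Let $\tau_1$ be the first counted period, and let $\tau_{j+1}$ be the first one at or after $\tau_j+n$. For $\tau_{j+1}$ to exist, we need $\tau_j+n\le T$ and no tie in the $n$ periods starting at $\tau_j$. Hence
\[
\Pr(n_\varepsilon>jn)\le\Pr(\tau_{j+1}\text{ exists})\le\max\{1-\delta,0\}^j\qquad(j\ge1),
\]
which proves part 3.

\paragraph{Step 5: Polarization.}
If $c(\frac12)<H$, persuasion is cheap. By Claim~\ref{cl:tie}(iii) and Step 1, the first ruler who disagrees with the majority creates the tie, if it has not been created already. Two successive rulers both agree with the majority with probability $\pi(1-\pi)\le\frac14$. So $\Pr(p_t\ne\frac12)\le4^{-\lfloor t/2\rfloor}$.

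Otherwise $H\le c(\frac12)<H^*=L$. Take $\varepsilon=L-c(\frac12)$. Then $p_t\ne\frac12$ implies $n_\varepsilon\ge\lfloor t/2\rfloor$, and part 4 follows from part 3. \qed

\subsection{Proof of Proposition \ref{pr:geo}}\label{a:geo}

Write $x=x_\parallel e+x_\perp$ with $x_\perp\perp e$. An open halfspace whose boundary meets the segment $[\theta_0,\theta_1]$ misses at least one of the two rays. By \eqref{eq:half}, every two-camp society is a tie. We will construct a two-camp society within distance $\Gamma W_r(\mu,\nu)$ of $\mu$. This gives the inequality, and taking $\nu=\mu$ shows that every tie is a two-camp society.

Let $(U,U')$ be an optimal coupling of $\mu$ and $\nu$. Put $V=U'-U$, so that $\E|V|^r=W_r(\mu,\nu)^r$.

\paragraph{Step 1: One slab.}
For $\xi\perp e$ let $\psi_\xi(x)=x_\parallel+\langle\xi,x_\perp\rangle$. This is linear, with $\psi_\xi(\theta_0)=0$ and $\psi_\xi(\theta_1)=1$. By \eqref{eq:half},
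\[
\Pr(\psi_\xi(U)\le0)\ge\tfrac12\ge\Pr(\psi_\xi(U')<1).
\]
If $\psi_\xi(U)\le\frac12$, then $\psi_\xi(U')<1$ or $\psi_\xi(V)\ge\frac12$. Consequently
\begin{equation}\label{eq:slab}
\Pr\big(0<\psi_\xi(U)\le\tfrac12\big)\le\Pr\big(\psi_\xi(V)\ge\tfrac12\big).
\end{equation}

\paragraph{Step 2: A random tilt.}
Take $\xi=G/\sigma$, independent of $(U,U')$. Here $G$ is a standard Gaussian vector in $e^\perp$, and $\sigma\in(0,1)$ is independent of $G$ with $\Pr(\sigma\le a)=a^r$. For a fixed vector $v$, we can write $\langle G,v_\perp\rangle=|v_\perp|g$ with $g$ standard normal. The event $\psi_\xi(v)\ge\frac12$ implies
\[
\sigma/2\le|v_\parallel|+|v_\perp||g|\le|v|\sqrt{1+g^2}.
\]
Therefore
\begin{equation}\label{eq:up}
\Pr\big(\psi_\xi(v)\ge\tfrac12\big)\le2^rm_r|v|^r .
\end{equation}

Now fix $x\in X$ with $b=|x_\perp|>0$, and write $\langle G,x_\perp\rangle=bg$. Since $\theta_0,\theta_1\in X$, each of $b$, $|x_\parallel|$ and $|\frac12-x_\parallel|$ is at most $\Lambda$. The event $0<\psi_\xi(x)\le\frac12$ says that
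\[
-\frac{\sigma x_\parallel}{b}<g\le\frac{\sigma(\frac12-x_\parallel)}{b}.
\]
This interval has length $\sigma/(2b)$. When $\sigma\le b/\Lambda$ it lies in $[-1,1]$, where the normal density exceeds $0.24$. Hence
\begin{equation}\label{eq:low}
\Pr\big(0<\psi_\xi(x)\le\tfrac12\big)\ge\int_0^{b/\Lambda}\frac{0.24\,a}{2b}\,ra^{r-1}\,da
=\frac{0.12\,r}{r+1}\cdot\frac{b^r}{\Lambda^{r+1}}\ge\frac{|x_\perp|^r}{17\Lambda^{r+1}} .
\end{equation}
The resulting bound is trivial when $x_\perp=0$. Averaging \eqref{eq:slab} over $\xi$, and using Fubini's theorem with \eqref{eq:up} and \eqref{eq:low}, we obtain
\begin{equation}\label{eq:perp}
\E|U_\perp|^r\le17\cdot2^rm_r\Lambda^{r+1}\,W_r(\mu,\nu)^r .
\end{equation}

\paragraph{Step 3: Emptying the center.}
Let $Q$ and $Q'$ be the quantile functions of $U_\parallel$ and $U'_\parallel$. By \eqref{eq:half}, $Q\le0$ on $(0,\frac12)$ and $Q'\ge1$ on $(\frac12,1)$. Put $Q^*=Q$ on $(0,\frac12)$ and $Q^*=\max\{Q,1\}$ on $(\frac12,1)$. Let $\mu^*$ be the law of $Q^*(u)e$ for uniform $u$. By Assumption~\ref{as:line} it is supported in $X$, so it is a two-camp society.

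We have $|Q^*-Q|\le|Q'-Q|$. The quantile coupling is optimal on the line, so $\|Q^*-Q\|_r\le(\E|V_\parallel|^r)^{1/r}\le W_r(\mu,\nu)$. Projecting $\mu$ onto the axis and then moving to $\mu^*$ gives, by \eqref{eq:perp},
\[
W_r(\mu,\mu^*)\le(\E|U_\perp|^r)^{1/r}+W_r(\mu,\nu)\le\Gamma\,W_r(\mu,\nu).
\]

\paragraph{Step 4: Sharpness.}
Let $X$ be the disc of radius $\rho\ge2$ about $\theta_0$, so $\Lambda=2\rho$. Let $\mu$ and $\nu$ both spread mass $\rho/(\rho+1)$ uniformly on the boundary circle. They put the remaining mass at $\theta_0$ and $\theta_1$, respectively. By symmetry, $\mu\in M_{\theta_0}$. A line through $\theta_1$ passes within distance one of the center, so it leaves a fraction at most $\frac12+\frac1{2\rho}$ of the circle on either side. Hence $\nu\in M_{\theta_1}$.

Moving the atom shows that $W_r(\mu,\nu)^r\le1/(\rho+1)$. The mean distance from the circle to the axis exceeds $\rho/2$, so $W_r(\mu,S)^r\ge\frac{\rho}{\rho+1}(\rho/2)^r$. Thus $W_r(\mu,S)\ge\frac12\rho^{1+1/r}\,W_r(\mu,\nu)$. \qed

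\subsection{Proof of Theorem \ref{th:main}}\label{a:main}

Here $\Phi_t=kW_r(\mu_{t-1},S)^r$. Both $\Phi_t$ and $\kappa_t$ are at most $\bar\Phi=k\Lambda^r$. The constants below do not depend on $\beta$, $T$, $\mu_0$ or the equilibrium.

\paragraph{Step 1: Distance from a tie forces waste.}
We find $n$, $K_1$ and $\beta_0\in[\frac12,1)$ such that, for $\beta\ge\beta_0$ and every node with $t+n-1\le T$,
\begin{equation}\label{eq:one}
\Phi_t\le K_1\,\E_t\sum_{u=t}^{t+n-1}w_u .
\end{equation}
Let $F$ be the event that, during these $n$ periods, either $\varnothing$ occurs or both $\theta_0$ and $\theta_1$ are enacted. If $\varnothing$ occurs, then $\Phi_t\le(\bar\Phi/H)\sum w_u$. If $\theta_0$ is enacted at $u_0$ and $\theta_1$ at $u_1$, Proposition~\ref{pr:geo} gives
\[
W_r(\mu_{t-1},S)\le W_r(\mu_{t-1},\mu_{u_0})+\Gamma W_r(\mu_{u_0},\mu_{u_1})
\le(1+\Gamma)\sum_{u=t}^{t+n-1}W_r(\mu_{u-1},\mu_u).
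\]
H\"older's inequality then gives $\Phi_t\le(1+\Gamma)^rn^{r-1}\sum w_u$. So it suffices to bound $\Pr_t(F)$ below by a positive constant.

In case (a), every ruler enacts its ideal policy. By irreducibility, there is an $n$ such that, from any state, both endpoints are enacted within $n$ periods with probability at least $\frac12$. We may take $\beta_0=\frac12$. Since $\varnothing$ never occurs, $K_1$ does not depend on $k$ or $H$.

In case (b), first note that all losses lie in $[-\bar\Phi,\bar\Phi]$. Claim~\ref{cl:tie} gives $R_t\le\bar\Phi$. The non-ruler pays nothing today and its benchmark payoff today is zero, so $N_t\le\beta\E_tR_{t+1}\le\bar\Phi$. The lower bounds follow from \eqref{eq:sum}.

Choose an integer $J$ with $J(2\bar\pi-1)H\ge2\bar\Phi+2H$. Put $n=2J+2$, and choose $\beta_0$ with $n(1-\beta_0^n)\le\frac12$. If $y_t=\varnothing$, then $F$ occurs. Otherwise let $y_t=\theta$, and fix any succeeding node at $t+1$. Consider the elite whose ideal policy differs from $\theta$ with probability $\bar\pi$.

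Suppose that $\theta$ were enacted in all of the periods $t+1,\dots,t+n-1$. This elite's expected policy loss would be at least $-H$ in the first of them. In the other $2J$ periods it would alternate between $\bar\pi H$ and $-(1-\bar\pi)H$. These terms sum to at least $2\bar\Phi+H$, so their discounted sum is at least $2\bar\Phi+H/2$. The actual policies differ from $\theta$ only on $F$. Costs are nonnegative, and the loss at $t+n$ is at least $-\bar\Phi$. Since the elite's loss at $t+1$ is at most $\bar\Phi$,
\[
\bar\Phi\ge2\bar\Phi+H/2-nH\,\mathrm{Pr}_{t+1}(F)-\bar\Phi .
\]
Thus $\Pr_{t+1}(F)\ge1/(2n)$. Averaging gives $\Pr_t(F)\ge1/(2n)$, which proves \eqref{eq:one}.

\paragraph{Step 2: The option of a tie limits waste.}
We find $K_2\ge1$ such that, at every node,
\begin{equation}\label{eq:two}
D_t\le K_2(\Phi_t+\E_t\kappa_t).
\end{equation}
In case (b), the triangle inequality gives $\Phi_{t+1}\le2^{r-1}(\Phi_t+\kappa_t)$. Also $D_t=R_t+N_t\le\Phi_t+\E_t\Phi_{t+1}$. This proves \eqref{eq:two}.

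In case (a), an elite's loss equals its expected discounted spending. We must control how far opinion moves before each elite gets its turn. For this step only, continue the chain past $T$ and set $\Phi_u=\kappa_u=0$ for $u>T$. Let $t=\tau_1<\dots<\tau_m$ be the dates, from $t$ on, at which the $m$ elites first rule. Put
\[
a_j=\E_t\big[\beta^{\tau_j-t}\Phi_{\tau_j}\big].
\]
The $j$th elite to arrive spends nothing between $t$ and its arrival. By Claim~\ref{cl:tie}(ii), its expected discounted spending is at most $a_j$. Hence $D_t\le a_1+\dots+a_m$, and $a_1=\Phi_t$.

For a proper subset $I$ of the elites, let $h_I(z)=\E[\alpha^{\tau}]$, where $\tau\ge0$ is the waiting time from state $z$ until an elite outside $I$ rules. These waiting times have exponential tails, because the chain is finite and irreducible. So we can fix $\alpha>1$ and $\bar h<\infty$ with $1\le h_I\le\bar h$ for all $I$. If the ruler at $z_u$ belongs to $I$, then $\E_u h_I(z_{u+1})=h_I(z_u)/\alpha$.

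Choose $K$ with $(a+b)^r\le\alpha a^r+Kb^r$ for all $a,b\ge0$. Then $\Phi_{u+1}\le\alpha\Phi_u+K\kappa_u$. Let $I$ be the set of the first $j$ elites to arrive. Given the node at $u$, the next state is independent of the ruler's action. So for $\tau_j\le u<\tau_{j+1}$,
\[
\E_u\big[\beta h_I(z_{u+1})\Phi_{u+1}\big]\le h_I(z_u)\Phi_u+\bar hK\,\E_u\kappa_u .
\]
Multiply by $\beta^{u-t}\mathbf 1\{\tau_j\le u<\tau_{j+1}\}$, which is known at the node, then sum over $u$ and take expectations. The sum telescopes, and $h_I=1$ at $\tau_{j+1}$. All spending before $\tau_{j+1}$ is by the first $j$ elites, so
\[
a_{j+1}\le\bar h\,a_j+\bar hK\,(a_1+\dots+a_j).
\]
Induction on $j$ gives $D_t\le K_2\Phi_t$, with $K_2$ depending only on $r$ and the chain.

\paragraph{Step 3: Contraction.}
Put $\bar D_t=\E D_t$ and $K_3=K_2(K_1+1)$. For $t+n-1\le T$, inequalities \eqref{eq:one} and \eqref{eq:two} give $\bar D_t\le K_3\sum_{u=t}^{t+n-1}\E w_u$. Therefore
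\[
\bar D_t\ge\beta^n\Big(\sum_{u=t}^{t+n-1}\E w_u+\bar D_{t+n}\Big)\ge\beta^n\big(\bar D_t/K_3+\bar D_{t+n}\big).
\]
Choose $\beta^*\in[\beta_0,1)$ with $(\beta^*)^{-n}\le1+1/(2K_3)$, and put $\gamma=1-1/(2K_3)$. For $\beta\ge\beta^*$ we get $\bar D_{t+n}\le\gamma\bar D_t$. By \eqref{eq:two}, $\bar D_1\le2K_2\bar\Phi$. Hence
\[
\bar D_{1+jn}\le2K_2\bar\Phi\,\gamma^j\qquad\text{whenever }jn\le T.
\]

Let $n\le t\le T$, and put $j=\lfloor t/n\rfloor-1$ and $t_0=1+jn$. The interval $t_0,\dots,t$ contains at least $n$ and fewer than $2n$ periods. By the triangle inequality, H\"older's inequality and \eqref{eq:one},
\[
\E\Phi_{t+1}\le(2n)^{r-1}\Big(\E\Phi_{t_0}+\sum_{u=t_0}^t\E\kappa_u\Big)
\le(2n)^{r-1}(K_1+1)\,\beta^{-2n}\,\bar D_{t_0}.
\]
Dividing by $k$ and using $\beta\ge\frac12$ gives the theorem with $\lambda=\gamma^{1/n}$. Periods $t<n$ are covered by enlarging $C$, since $W_r\le\Lambda$. The space $X$ entered the constants only through $\Gamma$ and $\Lambda$. In case (a), none of $n,K_1,K_2$ involves $k$ or $H$, and $\bar\Phi/k=\Lambda^r$. \qed

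\paragraph{Patience is needed.}
Fix $\beta<1$ and $\rho$ with $\rho^r>1/(1-\beta)$. Let $X=\{\theta_0,\theta_1,x^*\}$, where $x^*\perp e$ and $|x^*|=\rho$. These points are the vertices of a triangle, so $\theta_i$ can be enacted exactly when it carries mass at least $\frac12$. Let persuasion be cheap, and let a single elite have the ideal policies $\theta_1,\theta_0,\theta_1,\dots$. Start with half of society at $\theta_0$ and half at $x^*$. Moving the first half back and forth costs $k/2$ per period.

By Claim~\ref{cl:tie}(iii), an optimal plan enacts the ideal policy in every period. For any such plan, put $f_t=\mu_t(\{x^*\})$ and $\delta_t=\max\{f_{t-1}-f_t,0\}$. The policy wanted at $t$ inherits mass at most $\frac12-f_{t-1}$, so mass at least $f_{t-1}$ must move. Each unit moved costs at least $k$, and each unit that leaves $x^*$ costs at least $k\rho^r$. Thus
\[
\kappa_t/k\ge f_{t-1}+(\rho^r-1)\delta_t\ge\tfrac12-\sum_{u<t}\delta_u+(\rho^r-1)\delta_t .
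\]
The plan's discounted cost therefore exceeds that of moving back and forth by at least
\[
k\Big(\rho^r-\frac1{1-\beta}\Big)\sum_t\beta^{t-1}\delta_t .
\]
Optimality forces $\delta_t=0$ for all $t$, so at least half of society remains at $x^*$ throughout.

\end{document}
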